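# A SHORT PROOF OF BEER'S THEOREM ON INFIMA OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Beer showed that his affine topology is the weakest topology on the proper, lower semicontinuous, convex functions on a real normed space that makes continuous both the infimum and the addition of any fixed continuous real convex function. We derive this from the Hahn-Banach separation theorem and one elementary inequality. The same tools give a direct proof of his description of affine convergence by conjugate functions in reflexive spaces. That description holds in every normed space if Mosco convergence in the dual is defined with bounded weak* compact sets.

## INTRODUCTION

The usual modes of convergence for convex functions do not preserve optimal values. On the line, the functions $f_n(x)=|x-n|/n$ tend to the constant $1$ uniformly on bounded sets, and so also in the sense of Mosco [8], yet each has infimum $0$. Beer [2] determined what must be required instead. Let $\Gamma(X)$ denote the proper, lower semicontinuous, convex functions on a real normed space $X$. He defined the *affine topology* $\tau_A$ on $\Gamma(X)$ by conditions on epigraphs, and proved [2, Theorem 3.3] that it is the weakest topology with these two properties:

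(i) $f\mapsto\inf f$ is continuous;

(ii) $f\mapsto f+g$ is continuous for every continuous convex $g:X\to R$.

The proof in [2], the only one we know, first reduces the subbase of $\tau_A$ by an argument from [1]. It then verifies (ii) through Moreau's formula for the conjugate of a sum. Minimality is obtained by contradiction with nets, using a nearly tangent affine minorant and separate estimates inside and outside a ball.

The aim of this note is a shorter and more direct proof, with no extra hypotheses (Theorem 3.3 below). Because the admissible functions $g$ are closed under addition, the weakest topology satisfying (i) and (ii) is simply the weak topology of the functionals $f\mapsto\inf(f+g)$. Thus (ii) needs no analysis of its own, and only sets defined by scalar inequalities have to be compared. One inclusion is separation of an epigraph from an open convex set. For the other, we look for points of an epigraph at a *fixed height*. Any affine minorant then serves, and one inequality finishes the argument. No conjugates, nets, reduced subbase or case distinctions occur. In §4 the same lemmas yield Beer's dual description of $\tau_A$ [2, Theorem 4.4], without the bicontinuity theorem of [1] on which his proof depends.

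The ingredients have a history. Penalizing by a multiple of $\|\cdot-x_0\|$ is the classical Pasch-Hausdorff regularization (see [9]), and Beer also combines it with an affine minorant in [2]. Lemma 2.1(b) is the familiar sandwich theorem, the geometric fact behind Moreau's formula; we include its proof. Presentations of hyperspace topologies as weak topologies were developed by Beer and Lucchetti [5] and by Lucchetti and Pasquale [7], and with infimal value functionals by Beer and Tamaki [6].

## 2. PRELIMINARIES

Throughout, $X$ is a real normed space, not assumed complete, and $X'$ is its dual. The *epigraph* of $f$ is $\operatorname{epi}f=\{(x,t)\in X\times R:t\ge f(x)\}$. We write $\mathscr G$ for the continuous convex functions $g:X\to R$. Affine functions are always understood to be real valued and continuous. For $V\subset X\times R$ and $a$ affine, put

$$V^-=\{f\in\Gamma(X):\operatorname{epi}f\cap V\ne\varnothing\},\qquad a^\#=\{f\in\Gamma(X):\inf(f-a)>0\}.$$

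**Definition** [2]. The *affine topology* $\tau_A$ has as a subbase the sets $V^-$, with $V$ open in $X\times R$, and the sets $a^\#$, with $a$ affine.

Since $a$ is Lipschitz, $f\in a^\#$ holds exactly when $\operatorname{epi}f$ is at positive distance from the hypograph of $a$. Both descriptions are used in [2].

For $g\in\mathscr G$ we define $v_g:\Gamma(X)\to[-\infty,\infty)$ by

$$v_g(f)=\inf(f+g),$$

where the range has its order topology. We abbreviate $\{f\in\Gamma(X):v_g(f)<\alpha\}$ to $\{v_g<\alpha\}$, and similarly for $>$.

The one result quoted in the proof of Theorem 3.3 is the basic separation theorem [10, Theorem 3.4(a)]: *if $U$ and $C$ are disjoint nonempty convex subsets of a real normed space and $U$ is open, then some continuous linear functional $\ell$ and real $\gamma$ satisfy $\ell<\gamma$ on $U$ and $\ell\ge\gamma$ on $C$.* It has two standard consequences.

**Lemma 2.1.** *Let $f\in\Gamma(X)$.*

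(a) *There is an affine function $a$ with $f\in a^\#$.*

(b) *If $g\in\mathscr G$, $\beta\in R$ and $f+g\ge\beta$, there is an affine function $a$ with $\beta-g\le a\le f$.*

*Proof.* Fix $x_0$ with $f(x_0)$ finite. Let $U$ be an open convex set that misses $\operatorname{epi}f$ and contains a point $(x_0,t_0)$. Separation gives $y\in X'$ and $s,\gamma\in R$ such that $\langle y,x\rangle+st$ is $<\gamma$ on $U$ and $\ge\gamma$ on $\operatorname{epi}f$. Since $t_0<f(x_0)$, comparing $(x_0,t_0)$ with $(x_0,f(x_0))$ shows that $s>0$. So $a=(\gamma-y)/s$ satisfies $a\le f$, and $t<a(x)$ for all $(x,t)\in U$.

For (a), let $U$ be a small ball about $(x_0,f(x_0)-1)$, which misses the closed set $\operatorname{epi}f$, and replace $a$ by $a-1$. For (b), let $U=\{(x,t):t+g(x)<\beta\}$. $\square$

## 3. THE AFFINE TOPOLOGY AS A WEAK TOPOLOGY

We express the sets $\{v_g<\alpha\}$ and $\{v_g>\alpha\}$ through the subbase of $\tau_A$, and then go in the opposite direction.

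**Lemma 3.1.** *For each $g\in\mathscr G$, the functional $v_g$ is $\tau_A$-continuous.*

*Proof.* It suffices to check that for $\alpha\in R$,

$$\{v_g<\alpha\}=\{(x,t):t+g(x)<\alpha\}^-,\qquad \{v_g>\alpha\}=\bigcup\{a^\#:a\text{ affine},\ a\ge\alpha-g\}.$$

The first equality, and the inclusion $\supset$ in the second, follow from the definitions. If $\beta=v_g(f)>\alpha$, take $a$ from Lemma 2.1(b). Then $b=a-(\beta-\alpha)$ satisfies $b\ge\alpha-g$ and $f\in b^\#$. $\square$

**Lemma 3.2.** *Let $V\subset X\times R$ be open and let $f\in V^-$. There exist an affine function $a$, a point $x_0$, and reals $\alpha>f(x_0)$ and $\rho>0$ such that, with $k=\rho\|\cdot-x_0\|$,*

$$f\in a^\#\cap\{v_k<\alpha\}\subset V^-.$$

*Proof.* As $V$ is open, it contains a point $(x_0,\alpha)$ with $f(x_0)<\alpha$. Then $v_k(f)\le f(x_0)<\alpha$ for every $\rho>0$. Take any $a$ with $f\in a^\#$, and let $L$ be its Lipschitz constant. If $h\in a^\#\cap\{v_k<\alpha\}$, then some $x$ satisfies

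$$\alpha>h(x)+\rho\|x-x_0\|\ge a(x_0)+(\rho-L)\|x-x_0\|.$$

So $(x,\alpha)\in\operatorname{epi}h$, and for $\rho>L$ we have $\|x-x_0\|<(\alpha-a(x_0))/(\rho-L)$. This bound does not depend on $h$, and for large $\rho$ it puts $(x,\alpha)$ in $V$. $\square$

**Theorem 3.3** (Beer). *Let $X$ be a real normed space. Then $\tau_A$ is the weakest topology on $\Gamma(X)$ for which $f\mapsto\inf f$ is continuous and $f\mapsto f+g$ is a continuous operator for every $g\in\mathscr G$.*

*Proof.* Let $\tau$ be the weak topology generated by the functionals $v_g$, $g\in\mathscr G$. It has both properties, because $\inf f=v_0(f)$ and $v_k(f+g)=v_{g+k}(f)$ for all $g,k\in\mathscr G$. Any topology with both properties makes each $v_g$ continuous, by composition, and so contains $\tau$. Hence $\tau$ is the weakest such topology.

Lemma 3.1 gives $\tau\subset\tau_A$. Conversely, each $a^\#=\{v_{-a}>0\}$ is $\tau$-open, and then so is each $V^-$ with $V$ open, by Lemma 3.2. $\square$

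We note that some appeal to the Hahn-Banach theorem is to be expected, since Theorem 3.3 itself implies that a nonzero normed space has a nonzero dual. Indeed, let $x_0\ne0$. If all affine functions were constant, every $\tau_A$-neighborhood of $\|\cdot-x_0\|$ would contain the zero function. The neighborhood $\{v_{\|\cdot\|}>0\}$ does not.

## 4. AFFINE CONVERGENCE AND CONJUGATE FUNCTIONS

The *conjugate* of $f\in\Gamma(X)$ is the function on $X'$ given by

$$f^*(y)=\sup_{x\in X}\,(\langle y,x\rangle-f(x))=-v_{-y}(f).$$

The two kinds of sets in Lemma 3.2 are easily described in these terms. If $a=y-\beta$ with $y\in X'$, then $h\in a^\#$ means $h^*(y)<\beta$. The other kind is handled by a standard case of Fenchel duality.

**Lemma 4.1.** *Let $h\in\Gamma(X)$, $x_0\in X$, $\alpha\in R$, $\rho>0$ and $k=\rho\|\cdot-x_0\|$. Then $v_k(h)<\alpha$ if and only if $h^*(y)>\langle y,x_0\rangle-\alpha$ whenever $\|y\|\le\rho$.*

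*Proof.* If $h(x)+k(x)<\alpha$ and $\|y\|\le\rho$, then

$$h^*(y)\ge\langle y,x\rangle-h(x)\ge\langle y,x_0\rangle-k(x)-h(x)>\langle y,x_0\rangle-\alpha.$$

If instead $h+k\ge\alpha$, Lemma 2.1(b) gives an affine $a$ with $\alpha-k\le a\le h$. Let $y$ be its linear part. The first inequality forces $\|y\|\le\rho$ and $a(x_0)\ge\alpha$. The second gives $h^*(y)\le\langle y,x_0\rangle-a(x_0)\le\langle y,x_0\rangle-\alpha$. $\square$

We call a net $\langle f_\lambda^*\rangle$ *weak\* Mosco convergent* to $f^*$ provided that

(M1) every norm open subset of $X'\times R$ that meets $\operatorname{epi}f^*$ eventually meets $\operatorname{epi}f_\lambda^*$;

(M2) every bounded weak* compact subset of $X'\times R$ that misses $\operatorname{epi}f^*$ eventually misses $\operatorname{epi}f_\lambda^*$.

With weakly compact sets in (M2), these conditions define convergence in the Mosco topology of [1, 2]. The two notions agree when $X$ is reflexive, and in that case the next result is [2, Theorem 4.4]. Passing to the weak* topology in the nonreflexive case is an established idea, central to Beer's later work on the slice topology [3].

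**Theorem 4.2.** *Let $X$ be a real normed space, let $f\in\Gamma(X)$, and let $\langle f_\lambda\rangle$ be a net in $\Gamma(X)$. These conditions are equivalent:*

(1) *$\langle f_\lambda\rangle$ is $\tau_A$-convergent to $f$;*

(2) *$\langle f_\lambda^*\rangle$ is pointwise and weak\* Mosco convergent to $f^*$;*

(3) *$\langle f_\lambda^*\rangle$ is pointwise convergent to $f^*$, and if $x\in X$, $\alpha\in R$, $\rho>0$ and $\inf_{y\in X'}(f^*(y)-\langle y,x\rangle+\alpha)>0$, then eventually $f_\lambda^*(y)>\langle y,x\rangle-\alpha$ for all $y$ with $\|y\|\le\rho$.*

*Proof.* $(1)\Rightarrow(2)$. Pointwise convergence is Lemma 3.1 with $g=-y$. It implies (M1), since an open set meeting $\operatorname{epi}f^*$ contains a point $(y,\beta)$ with $f^*(y)<\beta$.

Let $K$ be a bounded weak* compact set missing $\operatorname{epi}f^*$, and choose $\rho>0$ with $\|y\|\le\rho$ for all $(y,\beta)\in K$. By the definition of $f^*$, the weak* open sets

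$$O(x,\alpha)=\{(y,\beta):\beta<\langle y,x\rangle-\alpha\},\qquad f(x)<\alpha<\infty,$$

cover $K$, so finitely many of them do. For each of these put $k=\rho\|\cdot-x\|$. Then $v_k(f)\le f(x)<\alpha$, so $v_k(f_\lambda)<\alpha$ eventually by Lemma 3.1. By Lemma 4.1, $\operatorname{epi}f_\lambda^*$ then misses $K\cap O(x,\alpha)$. This proves (M2).

$(2)\Rightarrow(3)$. The set $\{(y,\langle y,x\rangle-\alpha):\|y\|\le\rho\}$ is bounded and misses $\operatorname{epi}f^*$. It is weak* compact because closed balls of $X'$ are (Alaoglu's theorem [10, Theorem 3.15]). Apply (M2) to it.

$(3)\Rightarrow(1)$. By pointwise convergence, the net eventually lies in each set $a^\#$ that contains $f$. Let $f\in V^-$ with $V$ open, and take $a,x_0,\alpha,\rho,k$ from Lemma 3.2. For all $y\in X'$,

$$f^*(y)-\langle y,x_0\rangle+\alpha\ge\alpha-f(x_0)>0.$$

So (3) and Lemma 4.1 give $v_k(f_\lambda)<\alpha$ eventually. Hence $f_\lambda\in a^\#\cap\{v_k<\alpha\}\subset V^-$ eventually. $\square$

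Whether reflexivity can be dropped is left open in [2, §4]. With weak* Mosco convergence it can, as we have just seen. With ordinary Mosco convergence it cannot, in keeping with the results of Beer and Borwein [4].

**Example.** In $X=c_0$, let $f_n$ be the indicator function of the $n$th unit vector, and let $f$ be that of the origin. On $X'=\ell_1$ we have $f_n^*(y)=y_n$ and $f^*=0$. Weakly compact subsets of $\ell_1$ are norm compact by Schur's theorem, so $f_n^*\to0$ uniformly on each of them. Thus $\langle f_n^*\rangle$ is pointwise and Mosco convergent to $f^*$. But $v_{\|\cdot\|}(f_n)=1$ while $v_{\|\cdot\|}(f)=0$, so $\langle f_n\rangle$ is not $\tau_A$-convergent to $f$.
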